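# Adan Revisited: A Short Energy Proof of the $\mathcal O(\epsilon^{-3.5})$ Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xie, Zhou, Li, Lin and Yan on the Adan optimizer says that, under a Lipschitz Hessian, Adan with restarts finds an $\epsilon$-approximate stationary point with $\mathcal O(\epsilon^{-3.5})$ stochastic gradients. We give a short, self-contained proof of this rate. One scalar, the energy dissipated in a restart cycle, controls the descent, the restart test and the gradient at the averaged iterate. The proof allows unequal momentum coefficients, and its leading constants depend on neither the dimension nor the gradient bound $c_\infty$. We also show that the printed theorem needs two corrections. The momentum must be reset to zero, as it is in the original proof. The output must also not be taken from the first cycle that passes the restart test, so we choose at random among such cycles, at the same order of cost.

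## 1 Introduction

Adan [1] is an adaptive gradient method that keeps moving averages of both the stochastic gradients and their differences. Its main guarantee [1, Theorem 2] concerns objectives with Lipschitz gradient and Hessian. For restart radius $R=\mathcal O(\epsilon^{0.5})$, step size $\eta=\mathcal O(\epsilon^{1.5})$, cycle length $K=\mathcal O(\epsilon^{-2})$ and momentum coefficients of order $\epsilon^2$, it asserts three things:

- an average of iterates has expected gradient norm $\mathcal O(c_\infty^{0.5}\epsilon)$;
- there are $\mathcal O(c_\infty^{0.5}\epsilon^{-1.5})$ restarts;
- the total cost is $\mathcal O(c_\infty^{1.25}\epsilon^{-3.5})$.

The proof in [1], the only one we know of, first rewrites Adan as a two-sequence Nesterov method. It bounds the distance between the two sequences by induction and compares function values along both. It then treats the last cycle as a perturbed run on a quadratic model. None of these steps is needed.

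**Table 1.** The two proofs.

| | Xie et al. [1] | This paper |
|---|---|---|
| Recursion analyzed | two-sequence reformulation | Adan's moving averages |
| Coefficients treated | $\beta_1=\beta_2$, $\beta_3=\beta_1^2$ | unrelated, subject to (2) |
| Descent | comparison of two sequences | one summation by parts |
| Use of the Hessian | perturbed quadratic dynamics | one Taylor expansion |
| Random number of cycles | not addressed | one stopped sum |

**Our contributions are as follows.**

**1)** We prove the three assertions, without the powers of $c_\infty$, from three elementary lemmas (Theorem 1 and Corollary 1). The update, the restart test, the averaging window and the orders of the parameters are those of [1]. The only outside tool beyond calculus is Doob's $L^2$ inequality.

**2)** We show that the theorem, read literally, is false in two respects, and we prove it with these corrected.

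- With the printed initialization $m_0=g_0$, the algorithm can restart forever (Proposition 2). The proof in [1] actually works with zero initial momentum, and so do we.
- The first cycle that passes the restart test is selected by its own noise. Its average can have gradient norm of order $\epsilon\sqrt{\log(1/\epsilon)}$ (Proposition 3). We therefore output a random one of $\mathcal O(\epsilon^{-1.5})$ such cycles.

**3)** For the original stopping rule, we prove the restart count (Theorem 1(i) with $M=1$) and the gradient bound with the expectation taken over a single cycle (Proposition 1).

## 2 Related Work

Fang, Lin and Zhang [2] obtained $\tilde{\mathcal O}(\epsilon^{-3.5})$ for SGD by averaging iterates that stay in a small ball. The restart test and averaging window of Adan come from the deterministic method of Li and Lin [3]. Cutkosky and Mehta [4] reached $\mathcal O(\epsilon^{-3.5})$ with a normalized momentum method, and Cutkosky, Mehta and Orabona [5] did so by a reduction to online learning. These analyses concern other algorithms. We borrow the random block average from [5]; random outputs go back at least to Ghadimi and Lan [6].

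The closest argument to ours is that of Okamura, Marumo and Takeda [7] for the heavy-ball differential equation. They bound the energy lost to friction, and use it to control both the average gradient and the gradient at the average. The inequality comparing the last two appears in earlier work of Marumo and Takeda [8]. Hermant et al. [9] carry this plan over to a randomized Nesterov method with exact gradients. We follow the same plan for a stochastic, preconditioned method with two moving averages.

Lemma 1(a) is a passivity inequality, a familiar viewpoint on momentum methods [10, 11]. What is specific to our proof is the energy (5), which also absorbs Adan's difference term, its restart test and its preconditioner.

## 3 Methodology

### 3.1 Preliminaries

We minimize $f(\theta)=\mathbb E_\zeta[f(\theta,\zeta)]$ over $\mathbb R^d$ without weight decay, as in [1, Theorem 2]. Products, quotients and roots of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We put $\alpha_i=1-\beta_i$. The stabilizing constant called $\varepsilon$ in [1] is written $\delta>0$ here.

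### 3.2 Adan with Restart

**Algorithm 1.** Starting from $\theta_{\rm init}$, run cycles until $M$ of them are *complete*. Each cycle starts at the last iterate of the previous one, renamed $\theta_0$.

1. Sample $g_0$ at $\theta_0$. Set $m_0=v_0=0$, $n_0=g_0^2$, $h_0=\sqrt{n_0}+\delta$ and $u_0=g_0$. Set $y_0=\theta_0$ and $y_1=\theta_1=\theta_0-\eta u_0/h_0$.

2. For $k=1,\dots,K-1$, sample $g_k$ at $\theta_k$ and set
$$
\begin{aligned}
m_k&=\alpha_1m_{k-1}+\beta_1g_k,\\
v_k&=\alpha_2v_{k-1}+\beta_2(g_k-g_{k-1})\quad\text{for }k\ge2,\qquad v_1=\beta_2g_1,\\
n_k&=\alpha_3n_{k-1}+\beta_3\,[g_k+\alpha_2(g_k-g_{k-1})]^2,\\
u_k&=m_k+\alpha_2v_k,\qquad h_k=\sqrt{n_{k-1}}+\delta,\\
\theta_{k+1}&=\theta_k-\eta u_k/h_k,\qquad y_{k+1}=\theta_k-\eta\beta_1g_k/h_k .
\end{aligned}
$$
Let $\ell_t=\|\sqrt{h_t}\,(y_{t+1}-y_t)\|$. The cycle is *interrupted*, and a restart occurs, as soon as
$$
(k+1)\sum_{t=0}^k\ell_t^2>R^2. \tag{1}
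$$

3. A cycle that is never interrupted is *complete*. Its average is
$$
\bar\theta=\frac1{K_0}\sum_{k=1}^{K_0}\theta_k,\qquad K_0=\operatorname*{argmin}_{\lfloor K/2\rfloor\le k\le K-1}\ell_k .
$$

The output $\theta_{\rm out}$ is the average of one of the $M$ complete cycles, chosen uniformly at random.

The lagged preconditioner $h_k$, in both the step and the test, is the one used in the proof in [1]. The stopping rule of [1] is the case $M=1$. Sec. A.1 checks that for $\beta_1=\beta_2$ our cycle obeys exactly the recursion analyzed there.

## 4 Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $\Delta_f:=f(\theta_{\rm init})-\inf f<\infty$.

**Assumption 2.** Write $g_k=\nabla f(\theta_k)+\xi_k$. Given all earlier samples, $\xi_k$ has mean zero and $\mathbb E\|\xi_k\|^2\le\sigma^2$, where $\sigma>0$. Also $\|g_k\|_\infty\le c_\infty/3$ almost surely.

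**Assumption 3.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz in the spectral norm.

Define
$$
q=\frac{24\sigma^2}{\delta},\qquad M_0=\frac{8\Delta_f}{\eta q},\qquad c=\min\{c_\infty+\delta,\ 4q+2\delta\}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $K\ge4$, and let*
$$
0<\beta_1,\beta_2\le\frac1K,\quad 0\le\beta_3\le\min\Big\{\beta_1,\frac{\delta^2}{100c_\infty^2K}\Big\},\quad 0<\eta\le\frac{\delta}{8L},\quad R^2\ge8qK\eta^2. \tag{2}
$$

*(i) For every $M\ge1$, Algorithm 1 stops almost surely. In expectation, it has at most $M+M_0$ interrupted cycles and uses at most $(2M+M_0)K$ stochastic gradients.*

*(ii) If also $M\ge M_0$, then*
$$
\mathbb E\|\nabla f(\theta_{\rm out})\|\le\frac{36}{\beta_1K}\sqrt{\frac{cq}{K}}+\frac{4\rho qK\eta^2}{\delta}+\frac{18\sigma}{\sqrt K}. \tag{3}
$$

Substituting the parameter orders of [1] gives the rate.

**Corollary 1.** *Let $K=\lceil\epsilon^{-2}\rceil$, $\eta=\epsilon^{1.5}$, $R=\eta\sqrt{8qK}=\Theta(\epsilon^{0.5})$ and $M=\lfloor M_0\rfloor+1$. Let $\beta_1,\beta_2\in(0,1/K]$ with $\beta_1=\Theta(\epsilon^2)$, and let $\beta_3=\mathcal O(\epsilon^4)$. For all sufficiently small $\epsilon$,*
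$$
\mathbb E\|\nabla f(\theta_{\rm out})\|=\mathcal O(\epsilon).
$$
*In expectation, there are $\mathcal O(\epsilon^{-1.5})$ cycles and $\mathcal O(\epsilon^{-3.5})$ stochastic gradients.*

Since $c\le4q+2\delta$, the constants involve neither $d$ nor $c_\infty$. The bound $c_\infty$ only limits how large $\beta_3$ may be. Thus the corollary implies the bounds with the factors $c_\infty^{0.5}$ and $c_\infty^{1.25}$ for $c_\infty\ge1$.

**A fixed budget.** The counts above hold in expectation. If the test (1) is switched off after $M$ interruptions, there are always at most $2M$ cycles, and (3) still holds (Sec. B.4).

**Large batches.** With batch size $b=\Theta(\epsilon^{-1.5})$, replace $\sigma^2$ by $\sigma^2/b$. Take $K=\Theta(\epsilon^{-0.5})$, $\eta=\delta/(8L)$, $\beta_1=\beta_2=1/K$ and $\beta_3=\mathcal O(\epsilon)$, with $R$ and $M$ given by the formulas in Corollary 1. Then (3) is $\mathcal O(\epsilon)$ and the cost is $\mathcal O(MKb)=\mathcal O(\epsilon^{-3.5})$. This recovers the large-batch claim that follows Theorem 2 in [1].

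The next statement is the gradient bound for an individual cycle. It holds whatever $M$ is, and it is not used to prove Theorem 1.

**Proposition 1.** *With the parameters of Corollary 1 and $\epsilon$ sufficiently small, every cycle satisfies*
$$
\mathbb E\big[\|\nabla f(\bar\theta)\|\,\mathbf 1\{\text{the cycle is complete}\}\ \big|\ \text{earlier cycles}\big]=\mathcal O(\epsilon).
$$

## 5 Conclusion

The $\mathcal O(\epsilon^{-3.5})$ complexity of Adan follows from an energy balance. Noise supplies at most $q$ units of energy per cycle on average, while an interrupted cycle dissipates more than $2q$. Hence, after enough cycles, a typical one is complete and dissipates little, and its average is nearly stationary.

## References

[1] X. Xie, P. Zhou, H. Li, Z. Lin, S. Yan. Adan: Adaptive Nesterov momentum algorithm for faster optimizing deep models. arXiv:2208.06677.

[2] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.

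[3] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR 24(157), 2023.

[4] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[5] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[6] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23(4), 2013.

[7] K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100.

[8] N. Marumo, A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. SIAM J. Optim. 34(2), 2024.

[9] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504.

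[10] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. ICML, 2017.

[11] S. Moalemi, J. R. Forbes. A passivity-based analysis of first-order momentum-based methods. arXiv:2608.05492.

---

# Supplementary Material

Sec. A explains the two corrections to the statement. Secs. B.1–B.4 contain the whole proof of Theorem 1 and do not depend on Sec. A. Sec. B.5 proves Proposition 1.

## A Discussion on Convergence Results

### A.1 Discussion about the Initialization

Algorithm 1 of [1] sets $m_0=g_0$ and $v_1=g_1-g_0$. The proof in [1] instead uses the following recursion, with $\beta_1=\beta_2=\beta$, $\alpha=1-\beta$ and $\eta_k=\eta/h_k$, started from $y_1=\theta_1$:
$$
y_{k+1}=\theta_k-\beta\eta_kg_k,\qquad
\theta_{k+1}-y_{k+1}=\alpha\Big[y_{k+1}-y_k+\frac{\eta_{k-1}-\eta_k}{\eta_{k-1}}(y_k-\theta_k)\Big]. \tag{4}
$$
This is our cycle. Indeed, when $\beta_1=\beta_2$, our initialization gives $v_k=m_k-m_{k-1}$. Hence $y_{k+1}-\theta_{k+1}=\alpha\eta_km_k$ for all $k\ge0$. The bracket in (4) is then
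$$
-\alpha\eta_{k-1}m_{k-1}-\beta\eta_kg_k+\alpha(\eta_{k-1}-\eta_k)m_{k-1}=-\eta_km_k,
$$
as required. The printed initialization behaves differently.

**Proposition 2.** *Let $\eta=\Theta(\epsilon^{1.5})$, $K=\Theta(\epsilon^{-2})$, $R=\mathcal O(\epsilon^{0.5})$ and $\beta_i=\mathcal O(\epsilon^2)$. With the printed initialization, there is a problem satisfying Assumptions 1–3 on which, for small $\epsilon$, every cycle is interrupted.*

*Proof.* Take $d=1$, $f\equiv0$, and independent uniform signs $g_k=\pm1$. Let $T=\lceil\epsilon^{-1.5}\rceil<K$, so that $T\beta_i\to0$. Uniformly over $1\le k\le T$ and all signs,
$$
m_k=g_0+o(1),\qquad v_k=g_1-g_0+o(1),\qquad n_k=1+o(1).
$$
Thus $u_k=g_1+o(1)$, and $\ell_k^2=(1+o(1))\eta^2/(1+\delta)$ for $2\le k\le T$. If the cycle reaches $k=T$, the left side of (1) is at least a constant times $T^2\eta^2=\Theta(1)$. This exceeds $R^2$. ∎

### A.2 Discussion about the Stopping Rule

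The noise averages out in any given cycle. It need not do so in the first cycle that passes the test. The following example applies to either initialization.

**Proposition 3.** *Fix $A,\delta>0$. Let $M=1$, $K\le A\epsilon^{-2}$ and $\eta\le A\epsilon^{1.5}$, with arbitrary $R>0$ and $\beta_i\in[0,1]$. For small $\epsilon$, there is a problem with $L=\rho=\sigma=\Delta_f=1$ and $c_\infty=3$ on which, with probability $1-o(1)$, the algorithm stops and*
$$
\|\nabla f(\theta_{\rm out})\|\ge\frac\epsilon4\sqrt{\frac{\log(1/\epsilon)}{A}} .
$$

*Proof.* Let $p=\epsilon^2\log(1/\epsilon)/(4A)$, $d\ge1/p$ and $e=(1,\dots,1)/\sqrt d$. Take $\theta_{\rm init}=0$ and
$$
f(\theta)=\sin\big(\sqrt p\,\langle e,\theta\rangle\big),\qquad g=\frac Bp\,\nabla f(\theta),
$$
where each call uses a fresh Bernoulli variable $B$ of mean $p$. The oracle is unbiased, its variance is at most $1$, and $\|g\|_\infty\le1/\sqrt{pd}\le1$.

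Draw $K$ such variables in advance for each of the first $T=\lceil1/\epsilon\rceil$ cycles. A cycle whose variables all vanish does not move, so it is complete. This has probability $(1-p)^K\ge\exp(-2pK)\ge\epsilon^{1/2}$. The algorithm therefore stops within $T$ cycles with probability at least $1-\exp(-\epsilon^{-1/2})$.

Each $u_k$ is a linear combination of $g_0,\dots,g_k$ with deterministic coefficients of total absolute value at most $3$. Also $\|g_j\|\le B_j/\sqrt p$, which has mean $\sqrt p$. So the path of the first $T$ cycles has expected length at most $3TK\eta\sqrt p/\delta$. By Markov's inequality, it leaves the ball $\|\theta\|\le1/\sqrt p$ with probability at most $3TK\eta p/\delta=o(1)$. This ball is convex, and on it $\|\nabla f\|\ge\sqrt p\cos1\ge\sqrt p/2$. ∎

Thus no choice of constants gives a dimension-free $\mathcal O(\epsilon)$ bound for the first complete cycle.

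## B Technical Proofs

Assume (2) throughout. Consider one cycle, and let $\tau\le K-1$ be the index of its last step, so that it ends at $\theta_{\tau+1}$. Write $\mathbb E_0$ for expectation given the earlier cycles. Over finitely many cycles all iterates are bounded, so the expectations involved are finite.

Put $s_k=m_k-m_{k-1}$, $\|z\|_*^2=\langle z,z/h_0\rangle$ and $H=\|h_0\|_\infty$. The *energy* of the cycle is
$$
Q=\|g_0\|_*^2+\sum_{k=1}^\tau\Big(\|m_k\|_*^2+K\|s_k\|_*^2+K\|v_k\|_*^2\Big). \tag{5}
$$

### B.1 Auxiliary Bounds

**Lemma 1.** *On every sample path:*

*(a) $\sum_{k=0}^\tau\langle g_k,u_k/h_k\rangle\ge Q/4$;*

*(b) $\sum_{k=0}^\tau\|\theta_{k+1}-\theta_k\|^2\le2\eta^2Q/\delta$;*

*(c) $\sum_{k=0}^\tau\ell_k^2\le4\eta^2Q$, and in a complete cycle $\|m_{K_0}\|_*\le5\sqrt{Q/K}$;*

*(d) $H\le\min\{c_\infty+\delta,\ Q+2\delta\}$.*

*Proof.* The preconditioner hardly changes within a cycle. Coordinatewise, $0\le n_k\le c_\infty^2$, so $|n_k-n_{k-1}|\le\beta_3c_\infty^2$. By (2) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we get $|h_k-h_j|\le\frac\delta{10}\sqrt{|k-j|/K}$. Also $n_k\ge\alpha_3n_{k-1}$, and $\alpha_3^{-1/2}\le1+\beta_3$. With $w_k=1/h_k$ and $r_k=h_k/h_{k-1}$, it follows that
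$$
\tfrac9{10}w_0\le w_k\le\tfrac{10}9w_0,\qquad |r_k-1|\le\frac1{10\sqrt K},\qquad w_{k+1}\le(1+\beta_3)w_k. \tag{6}
$$

(a) The term $k=0$ equals $\|g_0\|_*^2$. For the other terms, fix a coordinate and let sums run over $1\le k\le\tau$. Since $g_k=m_k+(\alpha_1/\beta_1)s_k$,
$$
g_km_k=m_k^2+\frac{\alpha_1}{2\beta_1}\big(s_k^2+m_k^2-m_{k-1}^2\big).
$$
Summation by parts, $m_0=0$ and (6) give $\sum w_k(m_k^2-m_{k-1}^2)\ge-\beta_3\sum w_km_k^2$. As $\beta_3\le\beta_1$ and $\alpha_1/\beta_1\ge3K/4$,
$$
\sum w_kg_km_k\ge\sum w_k\Big(\frac12m_k^2+\frac{3K}8s_k^2\Big)\ge\frac{w_0}4\sum\big(m_k^2+Ks_k^2\big).
$$
Summing the recursion for $v_k$ gives
$$
g_k=\frac{v_k}{\beta_2}+\sum_{j<k}v_j. \tag{7}
$$
Since $\sum_{j<k}|v_jv_k|\le\frac K2\sum v_k^2$, where the left sum is over all pairs, and $\alpha_2\ge3/4$,
$$
\alpha_2\sum w_kg_kv_k\ge\frac34\Big(\frac9{10}-\frac59\Big)w_0K\sum v_k^2\ge\frac{w_0}4\sum Kv_k^2 .
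$$
Add the two estimates and sum over the coordinates.

(b) For $k\ge1$, Cauchy–Schwarz gives $u_k^2\le(1+1/K)(m_k^2+Kv_k^2)$. By (6), $\|u_k/h_k\|^2\le\frac{10}{9\delta}\|u_k\|_*^2$. Finally, $\frac54\cdot\frac{10}9\le2$.

(c) Put $p_k=h_k(y_k-y_{k+1})/\eta$. By (6), $\ell_k^2$ lies between $\frac9{10}$ and $\frac{10}9$ times $\eta^2\|p_k\|_*^2$. We have $p_0=g_0$ and $p_1=m_1$. For $k\ge2$,
$$
\begin{aligned}
p_k&=\beta_1g_k+r_k(u_{k-1}-\beta_1g_{k-1})=m_k+e_k,\\
e_k&:=\alpha_1(r_k-1)m_{k-1}+r_k(\alpha_2v_{k-1}-\alpha_1s_{k-1}).
\end{aligned}
$$
Cauchy–Schwarz and (6) give $e_k^2\le\frac3K(m_{k-1}^2+Ks_{k-1}^2+Kv_{k-1}^2)$. Hence
$$
\sum_{k=2}^\tau\|e_k\|_*^2\le3Q/K. \tag{8}
$$
The triangle inequality now yields $\sum\ell_k^2\le\frac{10}9(1+\sqrt{3/K})^2\eta^2Q\le4\eta^2Q$.

In a complete cycle, $K_0$ minimizes $\ell_k$ over at least $K/2$ indices. So $\ell_{K_0}^2\le8\eta^2Q/K$, and $\|p_{K_0}\|_*\le3\sqrt{Q/K}$. By (8), $\|m_{K_0}\|_*\le(3+\sqrt3)\sqrt{Q/K}$.

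(d) Let $t=\|g_0\|_\infty\le c_\infty$. Then $H=t+\delta$ and $Q\ge t^2/(t+\delta)\ge t-\delta$. ∎

### B.2 Decrease of One Restart Cycle

**Lemma 2.** *Every cycle satisfies* $\ \mathbb E_0Q\le\dfrac8\eta\,\mathbb E_0\big[f(\theta_0)-f(\theta_{\tau+1})\big]+q$.

*Proof.* Sum the $L$-smoothness inequality over the steps, writing $\nabla f(\theta_k)=g_k-\xi_k$. By Lemma 1(a) and (b),
$$
f(\theta_{\tau+1})-f(\theta_0)\le-\frac{\eta Q}4+\frac{L\eta^2Q}\delta+\eta\sum_{k=0}^\tau\langle\xi_k,u_k/h_k\rangle .
$$
The first two terms add up to at most $-\eta Q/8$. It remains to show that the last sum has mean at most $3\sigma^2/\delta=q/8$.

For $k\ge1$, the event $\{k\le\tau\}$ and the vectors $h_k$ and $u_k-(\beta_1+\alpha_2\beta_2)\xi_k$ are determined before $g_k$ is drawn. So the $k$-th term has mean at most $(\beta_1+\beta_2)\sigma^2/\delta\le2\sigma^2/(K\delta)$.

For $k=0$, we have $u_0/h_0=\phi(g_0)$, where $\phi(t)=t/(|t|+\delta)$ is $1/\delta$-Lipschitz. This term has mean $\mathbb E_0\langle\xi_0,\phi(g_0)-\phi(\nabla f(\theta_0))\rangle\le\sigma^2/\delta$. ∎

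### B.3 Gradient in a Complete Cycle

For every cycle, complete or not, put
$$
Z=\frac3K\max_{1\le n\le\tau}\Big\|\sum_{k=1}^n\xi_k\Big\|.
$$
Doob's inequality states that $\mathbb E\max_{n\le T}\|S_n\|^2\le4\,\mathbb E\|S_T\|^2$ for a square-integrable martingale $S$. Applied to the noise sums stopped at $\tau$, it gives
$$
\mathbb E_0Z^2\le36\sigma^2/K. \tag{9}
$$

**Lemma 3.** *In a complete cycle,*
$$
\|\nabla f(\bar\theta)\|\le\frac{18}{\beta_1K}\sqrt{\frac{HQ}K}+Z+\frac{\rho K\eta^2Q}\delta .
$$

*Proof.* Since $g_k=m_{k-1}+s_k/\beta_1$, Lemma 1(c) and $\beta_1K\le1$ give
$$
\Big\|\sum_{k=1}^{K_0}g_k\Big\|_*=\Big\|\sum_{k=1}^{K_0-1}m_k+\frac{m_{K_0}}{\beta_1}\Big\|_*\le\sqrt{KQ}+\frac5{\beta_1}\sqrt{\frac QK}\le\frac6{\beta_1}\sqrt{\frac QK}.
$$
Using $\|z\|\le\sqrt H\|z\|_*$ and $K_0\ge K/3$, we obtain
$$
\Big\|\frac1{K_0}\sum_{k=1}^{K_0}\nabla f(\theta_k)\Big\|\le\frac{18}{\beta_1K}\sqrt{\frac{HQ}K}+Z. \tag{10}
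$$
Now expand each $\nabla f(\theta_k)$ to first order around $\bar\theta$. The linear terms average to zero, and each remainder is at most $\frac\rho2\|\theta_k-\bar\theta\|^2$. By Lemma 1(b) and Cauchy–Schwarz, the squared length of the whole path is at most $2K\eta^2Q/\delta$. So $\nabla f(\bar\theta)$ differs from the average in (10) by at most $\rho K\eta^2Q/\delta$. ∎

### B.4 Proof for Main Theorem

Let $N$ be the total number of cycles, and let $N_n=\min\{N,n\}$. A subscript $j$ refers to the $j$-th cycle. The event $\{j\le N\}$ is known before that cycle starts. We may therefore multiply Lemma 2 by its indicator, take expectations and sum over $j\le n$. The function values telescope, which gives
$$
\mathbb E\sum_{j\le N_n}Q_j\le q\,(M_0+\mathbb EN_n). \tag{11}
$$

(i) In an interrupted cycle, (1) and Lemma 1(c) give $R^2<4K\eta^2Q$. Hence $Q>2q$ by (2). At least $N_n-M$ of the first $N_n$ cycles are interrupted, so (11) yields
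$$
2(\mathbb EN_n-M)\le M_0+\mathbb EN_n .
$$
By monotone convergence, $\mathbb EN\le2M+M_0$. Each cycle uses at most $K$ samples, which proves (i).

(ii) Now $\mathbb EN\le3M$. Let $J$ be the cycle chosen for the output. Since $Q_j$ and $Z_j$ are nonnegative, (11) and (9) give
$$
\mathbb EQ_J\le\frac1M\,\mathbb E\sum_{j\le N}Q_j\le4q,\qquad
\mathbb EZ_J\le\frac{\mathbb EN}M\cdot\frac{6\sigma}{\sqrt K}\le\frac{18\sigma}{\sqrt K}.
$$
By Lemma 1(d), $\mathbb EH_J\le c$. So $\mathbb E\sqrt{H_JQ_J}\le2\sqrt{cq}$ by Cauchy–Schwarz. Taking expectations in Lemma 3 proves (3). ∎

Part (ii) uses the test only through $\mathbb EN\le3M$. It therefore also covers the fixed-budget variant of Sec. 4, where $N\le2M$.

### B.5 Proof of Proposition 1

We work on the event $\mathcal C$ that the cycle is complete. Then (1) fails at $k=K-1$, so
$$
\sum\|p_k\|_*^2\le\frac{10}9\cdot\frac{R^2}{K\eta^2}\le9q.
$$
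Let $\Gamma^2=\frac1K\sum_{k=1}^\tau\|g_k\|^2$ and $a_k=\sum_{j\le k}v_j$. We have $s_k=\beta_1(g_k-m_{k-1})$ and, by (7), $v_k=\beta_2(g_k-a_{k-1})$. Both $m_k$ and $a_k$ are combinations of $g_1,\dots,g_k$ with weights in $[0,1/K]$, so their norms are at most $\Gamma$. Hence $K\sum(\|s_k\|^2+\|v_k\|^2)\le8\Gamma^2$. Together with (8), this gives
$$
Q\le18q+6Q/K+8\Gamma^2/\delta. \tag{12}
$$

By (10), $L$-smoothness and the bound on the path length, $\|g_k\|\le\gamma\sqrt Q+Z+\|\xi_k\|$ for $1\le k\le\tau$, where
$$
\gamma=\frac{18}{\beta_1K}\sqrt{\frac{c_\infty+\delta}K}+L\eta\sqrt{\frac{2K}\delta}\longrightarrow0\quad\text{as }\epsilon\to0 .
$$
Thus $\Gamma^2\le3\gamma^2Q+3Z^2+\frac3K\sum_{k=1}^\tau\|\xi_k\|^2$. For small $\epsilon$, the multiples of $Q$ on the right of (12) can be absorbed on the left. Then (9) and Assumption 2 give $\mathbb E_0[Q\mathbf 1_{\mathcal C}]=\mathcal O(1)$.

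Finally, $\sqrt{HQ}\le Q+\delta$ by Lemma 1(d). Lemma 3 now gives
$$
\mathbb E_0\big[\|\nabla f(\bar\theta)\|\mathbf 1_{\mathcal C}\big]=\mathcal O\big(K^{-1/2}+K\eta^2\big)=\mathcal O(\epsilon). \qquad∎
$$
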